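# On Degeneracy and Randomization in Online Strategic Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

In online strategic classification, agents move along the edges of a manipulation graph in order to be accepted. With $n$ hypotheses and $T$ rounds, deterministic learners make $\Omega(\min\{n,T\})$ mistakes already on a star. The lower bound $\Omega(\min\{n,\sqrt T\})$ of Hutton, Melrod and Shao (2026) for randomized learners uses an almost complete bipartite graph. We ask whether this density is necessary.

We show that it is, and that sparse graphs have a rate of their own. For every fixed $k\ge2$, the optimal expected number of mistakes on $k$-degenerate graphs is $\min\{\sqrt n,\log T\}$, up to factors polylogarithmic in $n$. For classes of Littlestone dimension $d$ and graphs of maximum degree $\Delta$, we improve the horizon-free bound on these graphs from $O(d\Delta\log\Delta)$ to $O(d\log^2\Delta)$. Agents are assumed to break ties by a ranking. The dependence on $k$ is polynomial when the rankings are known, and singly exponential when they are hidden and adversarial.

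Conversely, every graph of sufficiently large degeneracy has a subgraph that forces $\Omega(\min\{n,\sqrt T\})$ mistakes. These results lead to a classification: for a graph class closed under taking subgraphs and attaching leaves, the optimal horizon-free mistake bound is $\Theta(\log n)$, $\tilde\Theta(\sqrt n)$ or $\Theta(n)$.

## 1 Introduction

Strategic classification concerns decision rules applied to people who can alter what the rule sees (Hardt et al., 2016). A borrower, for instance, may rearrange her accounts to pass a credit check without becoming more likely to repay. In the online version (Ahmadi et al., 2023), the possible alterations are the edges of a known *manipulation graph*, and the learner sees each agent only after she has moved. A false positive therefore need not reveal which hypotheses were wrong.

For deterministic learners, one vertex of large degree is enough to make this costly. A star with $n$ leaves and $n$ hypotheses forces $n-1$ mistakes (Ahmadi et al., 2023). Randomization brings that instance down to $O(\log n)$ (Ahmadi et al., 2024). Hutton et al. (2026) showed that randomization does not always help, by giving an instance on which every learner makes $\Omega(\min\{n,\sqrt T\})$ expected mistakes. Their graph is built around $K_{n,n}$ minus a perfect matching, so almost every vertex has large degree. This suggests a question:

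**Does a hard instance for randomized learners need a dense manipulation graph?**

The standard measure of sparsity that permits large degrees is *degeneracy*. A graph is $k$-degenerate if every nonempty subgraph has a vertex of degree at most $k$. Stars, planar graphs and preferential-attachment networks all have bounded degeneracy. If density is needed, a second question follows:

**What is the optimal mistake bound on graphs of bounded degeneracy?**

We answer both. On $k$-degenerate graphs, a randomized learner makes $\tilde O(\min\{\sqrt n,\log T\})$ mistakes for every class of $n$ hypotheses (Theorem 1). The dependence on the horizon is exponentially better than on general graphs, and the same holds for the dependence on the maximum degree. The rate is optimal already for $k=2$ (Theorem 2). On the other hand, every graph of large degeneracy, even one without short cycles, contains an instance as hard as that of Hutton et al. (Theorem 3).

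For graph classes closed under taking subgraphs and attaching leaves, we obtain the following classification (Corollary 5). Here $\mathrm{wcol}_2$ is the weak 2-coloring number. Throughout, a tilde hides only factors polylogarithmic in $n$.

| Graph class | Example | Optimal expected mistakes |
|---|---|---|
| bounded $\mathrm{wcol}_2$ | planar graphs | $\Theta(\min\{\log n,T\})$ |
| bounded degeneracy, unbounded $\mathrm{wcol}_2$ | 2-degenerate graphs | $\tilde\Theta(\min\{\sqrt n,\log T\})$ |
| unbounded degeneracy | graphs of girth at least 100 | $\tilde\Theta(\min\{n,\sqrt T\})$ |

Deterministic learners see none of these distinctions, since every such class contains all stars.

### 1.1 Related work

**Online strategic classification.** Manipulation graphs were introduced by Zhang and Conitzer (2021). The deterministic bounds $O(\Delta\log n)$ and $O(d\Delta\log\Delta)$ are due to Ahmadi et al. (2023) and Cohen et al. (2024), respectively. The former paper also asks how randomized learners can use the structure of the graph. Ahmadi et al. (2024) characterize the deterministic optimum on each instance. Hutton et al. (2026) prove the randomized bounds $O(\min\{\sqrt{T\log n},n\})$ and $O(\sqrt{Td\log\Delta})$. Our lower bounds adopt their hidden index, and their use of extra agents to penalize improper classifiers.

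**Algorithmic ingredients.** Accepting every vertex that carries enough hypothesis weight is the biased vote of Ahmadi et al. (2023). Unions of sampled hypotheses were used by Shao et al. (2023) for PAC learning under ball manipulations. Our treatment of Littlestone classes adapts the expert splitting of Cohen et al. (2024). We also use a barycentric spanner (Awerbuch and Kleinberg, 2008), and bonuses in the spirit of Exp3.P (Auer et al., 2002). The main new ingredient is an update that learns from the correlation between the learner's own random sample and the agent's destination.

**One-sided feedback.** Raman et al. (2024) show that realizable apple tasting has rate $\Theta(1)$, $\Theta(\sqrt T)$ or $\Theta(T)$, depending on the hypothesis class. Our classification is over graph classes, with the worst hypothesis class of each size.

**Sparse graphs.** Weak coloring numbers are due to Kierstead and Yang (2003). They are bounded on every class that excludes a fixed minor (see van den Heuvel et al., 2017). The connection with subdivisions in Lemma 12 is essentially due to Dvořák (2008), and we include a short proof. The extraction of a very unbalanced bipartite subgraph in Lemma 11 follows Kühn and Osthus (2004).

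## 2 Model

### 2.1 Strategic classification

Let $G$ be a finite undirected graph on the feature space $\mathcal X$. Write $N[x]$ for the closed neighborhood of $x$ and $\Delta$ for the maximum degree. No bound below depends on $|\mathcal X|$. A classifier $f:\mathcal X\to\{-1,+1\}$ *accepts* $x$ if it is positive somewhere on $N[x]$, and *rejects* $x$ otherwise. It is correct on the agent $(x,y)$ if it accepts $x$ exactly when $y=+1$.

A rejected agent stays at $x$. An accepted agent moves to the first positive vertex in her *ranking*, a linear order on $N[x]$ that begins with $x$. We consider two variants.

- **Public rankings.** Each vertex has a fixed ranking known to the learner. The smallest-index rule in the construction of Hutton et al. is an example.
- **Private rankings.** The adversary chooses a ranking together with each agent and never shows it. This includes unknown fixed rankings and uniformly random tie-breaking.

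### 2.2 Online learning with strategic agents

The learner knows $G$ and a hypothesis class $\mathcal H$. In each round $t\le T$:

1. The learner chooses a distribution over classifiers.
2. The adversary, knowing this distribution and the entire past, chooses an agent $(x_t,y_t)$.
3. A classifier $f_t$ is drawn, and the agent responds by moving to $z_t$.
4. The learner observes $(z_t,y_t)$.

Let $M(T)$ be the number of mistakes. The sequence must be *realizable*: some $h^*\in\mathcal H$ is correct on all $T$ agents. The adversary need not fix $h^*$ in advance. We assume $n,T,\Delta\ge2$ in all bounds.

### 2.3 Sparsity

A $k$-degenerate graph has a vertex order in which each vertex has at most $k$ earlier neighbors. The *list* $L(z)$ consists of $z$ and its earlier neighbors. Thus $|L(z)|\le k+1$, and
$$z\in N[x]\quad\Longrightarrow\quad x\in L(z)\ \text{ or }\ z\in L(x).\tag{1}$$

Given any vertex order, let $\mathrm{WR}(x)$ be the set of vertices $u$ joined to $x$ by a path of length $0$, $1$ or $2$ on which $u$ is earliest. Then $\mathrm{wcol}_2(G)$ is the minimum over orders of $\max_x|\mathrm{WR}(x)|$. The *1-subdivision* of a graph replaces each edge by a path of length two.

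## 3 Overview of Results

### 3.1 Upper Bound

**Theorem 1.** *Let $G$ be $k$-degenerate, with $k\ge1$. There is a constant $C_k$, equal to $(k+1)^{O(1)}$ for public rankings and $2^{O(k)}$ for private rankings, such that the following hold.*

*(a) For every class of size $n$, some learner has*
$$\mathbb E M(T)\le C_k\min\big\{\log T,\ \log\Delta,\ \sqrt{n\log n}\big\}\log n .$$

*(b) For every class of Littlestone dimension $d$, some learner has $\mathbb EM(T)\le C_k\,d\log^2\Delta$.*

In the instance of Hutton et al., both $k$ and $\Delta$ are $\Theta(n)$. Hence $C_k=\Omega(k/\log^2k)$ is necessary. We have not optimized the exponent of $k$, and the theorem does not cover tie-breaking rules that are not induced by rankings.

The learner keeps a distribution $p$ over hypotheses and plays, roughly, the union of $\lambda$ samples from $p$. An agent accepted by most hypotheses is then rejected with probability $e^{-\Omega(\lambda)}$. Any other false negative exposes many wrong hypotheses.

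False positives are harder. The destination $z$ may be positive under almost no hypothesis, so knowing that $h^*(z)=-1$ is of little use. Even knowing that the agent came from $L(z)$ may eliminate almost nothing, because different hypotheses may reject different members of the list.

**Learning from the sample.** The agent went to $z$ because nothing she preferred was available. So the sample missed the set $B$ of hypotheses that would have offered her something better. Typically $p(B)\approx1/\lambda$, and every member of $B$ is wrong about her. Conditioned on her move, the sample is thus slightly depleted among certain wrong hypotheses, and undisturbed among the correct ones. The list $L(z)$ tells the learner where to look for this depletion. Rewarding the hypotheses that resemble the sample then yields progress of order $1/\lambda$ per mistake.

**Unlisted agents.** An agent outside $L(z)$ can cause this update to harm a correct hypothesis. By (1), each agent has at most $k$ such destinations. The learner bounds the expected harm in advance, and repays it on the rounds in which that agent is listed or rejected.

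> **Algorithm 1: Sampled-Union.** In each round:
> 1. Draw a Poisson number of hypotheses from $p$, with mean $\lambda$.
> 2. Among vertices that are rarely positive under $p$, label positive those that some sampled hypothesis labels positive. Add a sparse random set of the other vertices, and a repair set.
> 3. If the agent is rejected, halve the weights of the hypotheses that are wrong about her.
> 4. After a false positive, reweight using the destination and the sample.
> 5. After any negative label, add the repayments.

The three terms in Theorem 1(a) come from three repair sets, each permitting a different $\lambda$. Appendix A gives the full rule and its analysis.

### 3.2 Lower Bounds

Both lower bounds use public rankings, classes of Littlestone dimension one, and i.i.d. agents.

**Theorem 2.** *For every integer $s\ge80$ there is $k_0$ with the following property. Suppose $G$ contains the 1-subdivision of a graph of degeneracy at least $k_0$. Then, by taking subgraphs and attaching leaves, one obtains from $G$ a 2-degenerate graph with a class of $s^2$ hypotheses on which every learner makes $\Omega(s)$ expected mistakes, for every $T\ge s^{9s}$.*

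Taking $G$ to be a subdivided clique gives the lower bound $\Omega(\min\{\sqrt n,\log T/\log\log T\})$ on 2-degenerate graphs.

**Construction.** For each set $R$ of $s$ hypotheses, there are positive agents accepted by exactly the hypotheses outside $R$. To accept them all, the learner must in effect play more than $s$ hypotheses. It then makes about $s$ false positives for every $n=s^2$ negative agents, and each negative agent tests only one hypothesis. If it plays fewer, it makes false negatives, each of which tests only a $1/s$ fraction of the class. Finally, a crowd of always-positive agents moves to the same destinations, so that true positives reveal almost nothing.

**Theorem 3.** *For every $n$ there is $k_0$ such that every graph of degeneracy at least $k_0$ has a subgraph with a class of $n$ hypotheses on which every learner makes $\Omega(\min\{n,\sqrt T\})$ expected mistakes, for every $T$.*

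Passing to a subgraph is necessary, since on a clique each classifier accepts everyone or no one.

**Construction.** We find a bipartite subgraph with far more origins than destinations, and give each origin a random index. Hypothesis $i$ rejects the origins of index $i$. There are too few labelings of the destinations for any of them to correlate with the indices. The learner therefore faces the hidden index game of Hutton et al., although their graph need not appear as a subgraph.

### 3.3 Classification

Theorems 1–3 are the contribution of this paper. To turn them into a classification, we also need to treat the classes to which neither lower bound applies. Appendix C does this with a short application of the same potential argument.

**Proposition 4.** *If $\mathrm{wcol}_2(G)\le c$, then every class of size $n$ can be learned with $O_c(\log n)$ expected mistakes.*

**Corollary 5.** *Let $\mathcal G$ be a class of graphs that contains a nonempty graph and is closed under taking subgraphs and attaching leaves. The worst case, over $G\in\mathcal G$ and $|\mathcal H|\le n$, of the minimax expected number of mistakes is as given in the table of Section 1. This holds for both public and private rankings, with constants depending on $\mathcal G$.*

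## Appendix A. Proofs of Section 3.1

### A.1 From one round to a mistake bound

Let $\mathcal E$ be a finite list of classifiers, called experts, and let $p$ be a distribution on $\mathcal E$ with full support. Define
$$P(z)=\{h\in\mathcal E:h(z)=+1\},\qquad A(x)=\bigcup_{z\in N[x]}P(z),\qquad \delta(x)=p(A(x)).$$
Thus $A(x)$ is the set of experts that accept $x$.

A *rule* uses $p$ to draw a classifier and, after the feedback, outputs a multiplier $\phi:\mathcal E\to(0,\infty)$. All our rules obey three conventions.

- After a true positive, $\phi\equiv1$.
- After a rejection, which reveals $x$, $\phi=1/2$ on the wrong experts.
- After a false negative, $\phi=1$ on the correct experts.

For $\gamma\in(0,1]$, a rule is *$(\gamma,\varepsilon)$-good* if, for every $p$, every agent and every permitted ranking,
$$\mathbb E[1/\phi(h)]\le1\quad\text{for each expert $h$ that is correct on the agent},\tag{S}$$
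$$\mathbb E\langle p,\phi\rangle\le1-\gamma\big(\Pr[\text{mistake}]-\varepsilon\big).\tag{P}$$
For a positive agent, (S) is automatic and $\mathbb E\langle p,\phi\rangle=1-\Pr[\text{reject}](1-\delta(x))/2$. Therefore
$$\text{(P) holds for a positive agent if }\ \delta(x)\le1-2\gamma\ \text{ or }\ \Pr[\text{reject}]\le\varepsilon.\tag{2}$$

**Lemma 6.** *(a) A $(\gamma,\varepsilon)$-good rule for $\mathcal E=\mathcal H$ gives $\mathbb EM(T)\le(2/\gamma)\ln n+\varepsilon T$.*

*(b) A rule that is $(\gamma,0)$-good for every $\mathcal E$ gives $\mathbb EM(T)\le(2d/\gamma)\ln(2(\Delta+1)^3/\gamma)$ for classes of Littlestone dimension $d$.*

**Proof.** (a) Start with weights $w\equiv1$, take $p$ proportional to $w$, and multiply $w$ by $\phi$ after each round. Let $W$ be the final total weight. By (P) and $\ln u\le u-1$,
$$\mathbb E\ln W\le\ln n-\gamma(\mathbb EM(T)-\varepsilon T).$$
Let $\Phi$ be the sum of $1/w(h)$ over the hypotheses that have been correct on all agents so far. By (S), $\Phi$ is a supermartingale starting at $n$. At the end, realizability gives $W\ge1/\Phi$. Jensen's inequality then gives $\mathbb E\ln W\ge-\ln n$.

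(b) An expert $E$ is now a sequence of labeled vertices. Its classifier is that of the Standard Optimal Algorithm (SOA) after this sequence, or an arbitrary one if no hypothesis agrees with the sequence. SOA makes at most $d$ mistakes on any sequence labeled by a member of $\mathcal H$ (Littlestone, 1988). Write $E(v,y)$ for $E$ extended by $(v,y)$. Put $\bar\Delta=\Delta+1$ and $\zeta=\gamma/(2\bar\Delta^2)$.

Start from the empty sequence with weight $1$, and use the rule with two additions.

- After a rejection at $x$, replace each wrong $E$ by the children $E(v,y)$, $v\in N[x]$. They share its halved weight equally.
- After a false positive at $z$, each $E$ also creates a child $E(v,-1)$ for every $v$ within distance two of $z$. Each child receives $\zeta$ times the weight that $E$ had before the round.

Children are treated as new experts even when their sequences coincide. A false positive adds at most $\gamma/2$ times the previous total weight, so $\mathbb E\ln W\le-(\gamma/2)\mathbb EM(T)$.

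For the analysis, mark the initial expert. Suppose a marked $E$ is wrong on $(x,y)$ and the round is not a true positive. Then transfer its mark to all its new children $E(v,y)$ for which $v\in N[x]$ and $E$ labels $v$ by $-y$. There are at most $\bar\Delta$ of them, each of weight at least $\zeta w(E)$. Together with (S), this shows that
$$\Phi=\sum_{E\text{ marked}}(\zeta/\bar\Delta)^{|E|}/w(E)$$
is a supermartingale starting at $1$.

Let $h^*$ be correct on all agents. By induction, some marked sequence is always labeled by $h^*$. Indeed, when $y=+1$, a wrong $E$ is negative on all of $N[x]$ while $h^*$ is positive somewhere on it. When $y=-1$, the roles are reversed. Every entry of a marked sequence is a mistake of SOA, so this sequence has length at most $d$. Hence $W\ge(\zeta/\bar\Delta)^d/\Phi$, and Jensen's inequality finishes the proof. ∎

### A.2 The rule for degenerate graphs

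Let $\kappa=k+1$. Put $m=1024\kappa^2$ for public rankings and $m=1024\cdot4^\kappa$ for private rankings. For a parameter $\lambda\ge4$, set
$$\mu=\lambda p,\qquad \eta=m^{-4},\qquad g=\frac1{2m^5\lambda},\qquad \xi=\frac g{m^2},\qquad J=8\kappa^2 .$$
A vertex $z$ is *rare* if $p(P(z))<2g$, that is, if $\mu(P(z))<m^{-5}$. Otherwise it is *common*. A common vertex is *dominant* if $p(P(z))\ge1/m$. A vertex $x$ is *heavy* if $\delta(x)\ge1-1/\lambda$.

**The classifier.** The positive set is $F_1\cup F_2\cup F_3$. The set $F_1$ contains:

- every dominant vertex;
- each common vertex whose independent coin, of bias $1/(8\kappa)$, comes up heads;
- for each vertex lying in the lists of at least $J$ common vertices, one of those common vertices, chosen uniformly.

Independently of $F_1$, draw independent counts $S_h\sim\mathrm{Poisson}(\mu(h))$, and write $S(B)=\sum_{h\in B}S_h$. The set $F_2$ consists of the rare $z$ with $S(P(z))\ge1$. The repair set $F_3$ is chosen in Section A.4.

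A common vertex that is not dominant enters $F_1$ with probability at most $1/(8\kappa)+\kappa/J$. A rare vertex enters $F_2$ with probability at most $m^{-5}$. So
$$\Pr[z\in F_1\cup F_2]\le1/(4\kappa)\quad\text{for every non-dominant }z.\tag{3}$$

Suppose $F_1$ misses $N[x]$. By (1), $N[x]$ then contains at most $J+\kappa\le2J$ common vertices, none of them dominant. Their sets $P(z)$ have total probability at most $2J/m\le1/4$. If $x$ is heavy, the sets $P(z)$ of the rare $z\in N[x]$ therefore cover probability at least $1/2$. Hence
$$\Pr[F_1\cup F_2\text{ misses }N[x]]\le e^{-\lambda/2}\quad\text{for every heavy }x.\tag{4}$$

**The tests.** For an agent at $x$ and a rare $z\in N[x]$, let $B_x(z)$ be the union of $P(z')$ over the rare $z'$ that she ranks above $z$. Note that $B_x(z)\subseteq A(x)$, and put $D_x(z)=\mu(B_x(z))$. For private rankings, say that $x$ *fits* $z$ if $x\in L(z)$. For public rankings, require in addition that $D_x(z)\le1024\kappa$.

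For a function $K_z:\mathcal E^2\to[-1,1]$, write
$$K_z(h,B)=\sum_{h'\in B}\mu(h')K_z(h,h'),\qquad s_z(h)=\max_{h'}|K_z(h,h')|.$$

**Lemma 7.** *For each rare $z$, the learner can construct such a $K_z$, with $K_z(h,h')=0$ for $h'\in P(z)$, so that:*

1. *$\sum_h\mu(h)s_z(h)\le m$, and $\sum_{h'}\mu(h')|K_z(h,h')|\le m$ for every $h$.*
2. *If $x$ fits $z$, then $K_z(h,B_x(z))\ge0$ for every $h$, with equality when $h\notin A(x)$.*
3. *If $x$ fits $z$ and $D_x(z)\ge1/8$, then $\sum_h\mu(h)K_z(h,B_x(z))\ge1/m$.*

**Proof.** Under the hypothesis of item 3 we have $\mu(B_x(z)\setminus P(z))\ge1/16$, because $z$ is rare.

*Private rankings.* Split $\mathcal E\setminus P(z)$ into at most $2^\kappa$ cells according to membership in the sets $A(u)$, $u\in L(z)$. Let $K_z(h,h')=1/\max\{1,\mu(C)\}$ if $h$ and $h'$ lie in the same cell $C$, and let it be $0$ otherwise. Item 1 is immediate. Item 2 holds because a cell containing some $h\notin A(x)$ is disjoint from $A(x)$. The sum in item 3 equals
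$$\sum_C\min\{1,\mu(C)\}\,\mu(C\cap B_x(z)).$$
Some cell has $\mu(C\cap B_x(z))\ge2^{-\kappa}/16$, so this sum is at least $4^{-\kappa}/256$.

*Public rankings.* Give each expert $h$ the vector
$$v_h=\big(\mathbf 1\{h\in B_x(z)\setminus P(z)\}\big)_{x\text{ fits }z},$$
which has at most $\kappa$ coordinates. The set $Q=\{h:v_h\ne0\}$ has $\mu(Q)\le1024\kappa^2=m$. If it is empty, take $K_z=0$. Otherwise consider the compact, symmetric, convex set
$$\mathcal Z=\Big\{\sum_{h'\in Q}\mu(h')t(h')v_{h'}:\ t\in[-1,1]^Q\Big\}.$$
Choose a basis of its span from among its points, with the largest possible absolute determinant. Let $c(v)$ denote the coordinates of $v$ in this basis. By Cramer's rule, $|c_i(v)|\le1$ on $\mathcal Z$. Choosing $t$ to be the appropriate signs gives $\sum_h\mu(h)|c_i(v_h)|\le1$ for each $i$, and so
$$\sum_h\mu(h)\|c(v_h)\|_1\le\kappa .$$

By Markov's inequality, all $h\in Q$ outside a set of $\mu$-measure at most $1/32$ have $\|c(v_h)\|_1\le32\kappa$. For these $h$, convexity and symmetry give $v_h/(32\kappa)\in\mathcal Z$. Let $K_z(h,\cdot)$ be a vector $t$ representing this point, and set all remaining entries of $K_z$ to zero.

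Item 1 holds because $K_z$ is supported on $Q\times Q$. For the retained $h$ and every $x$ that fits $z$,
$$K_z(h,B_x(z))=\mathbf 1\{h\in B_x(z)\setminus P(z)\}/(32\kappa).$$
This gives item 2, and bounds the sum in item 3 below by $(1/16-1/32)/(32\kappa)\ge1/m$. ∎

Define
$$\chi_z(h)=\exp\big(-\eta K_z(h,\mathcal E)\big)\prod_{h'}\big(1-\eta K_z(h,h')\big)^{-S_{h'}} .$$

**The repayments.** For each rare $z\in N[x]$ that $x$ does not fit, put
$$\pi_x(z)=\begin{cases}2\mu(P(z)),&z\in L(x),\\ 2\mu(P(z)\setminus B_x(z))\,e^{-D_x(z)/2},&z\notin L(x).\end{cases}$$
Put $\pi_x(z)=0$ for all other $z$. By (1), the second case occurs only for public rankings, and then $D_x(z)>1024\kappa$. So the learner knows $\pi_x$ in both variants. Define
$$\psi_x(h)=\xi\delta(x)+\eta\sum_z\pi_x(z)s_z(h),\qquad \Psi_z=\sum_{u\in L(z)}\psi_u .$$

**The multiplier.** After a negative label, use the following table. In the last case we say that the agent is *diverted*.

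| Outcome | Multiplier $\phi$ |
|---|---|
| rejected at $x$ | $1/2$ on $A(x)$, and $1+4\psi_x$ elsewhere |
| accepted at a dominant $z$ | $1/2$ on $P(z)$, and $1+1/(4m)$ elsewhere |
| accepted at another $z\in F_1$ | $1/2$ on $P(z)$, and $1+4\Psi_z$ elsewhere |
| accepted at $z\in F_2$ | $\chi_z\cdot(1+4\Psi_z)$ |
| accepted at $z\notin F_1\cup F_2$ | $1$ |

### A.3 Analysis of the rule

Write $\Pi_x=\sum_z\pi_x(z)$ and $\rho_x=\min\{g,\delta(x)\}/m^2$. Note that $\xi\delta(x)\le\rho_x$.

**Lemma 8.** *For all $x$ and $z$,*
$$\Pi_x\le3\kappa m^{-5},\qquad 2m^2g\,\Pi_x\le\rho_x,\qquad \psi_x\le m^{-2},\qquad \langle p,\psi_x\rangle\le2\rho_x,\qquad\langle p,\Psi_z\rangle\le g/m .$$

**Proof.** The vertices of $L(x)$ contribute at most $2\kappa\min\{m^{-5},\lambda\delta(x)\}$ to $\Pi_x$. For the other vertices, consider the intervals that start at $D_x(z)$ and have length $\mu(P(z)\setminus B_x(z))$. They have disjoint interiors and length at most $1$. These vertices therefore contribute at most
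$$2e^{1/2}\int_{1024\kappa}^\infty e^{-u/2}\,du\le m^{-5},$$
and they exist only if $\lambda\delta(x)\ge1$. Thus
$$\Pi_x\le3\kappa\min\{m^{-5},\lambda\delta(x)\}\le6\kappa\lambda\min\{g,\delta(x)\}.$$
Since $2m^2g\lambda=m^{-3}$, the first three claims follow. By Lemma 7(1), $\eta\langle p,s_z\rangle\le\eta m/\lambda=2m^2g$, which gives the last two. ∎

**Lemma 9.** *Suppose $F_3$ satisfies:*

- *(R1) every heavy vertex is rejected with probability at most $\varepsilon$;*
- *(R2) every agent at $x$ is diverted with probability at most $\xi\delta(x)$.*

*Then the rule is $(g/4,\varepsilon)$-good.*

**Proof.** Positive agents are covered by (2) and (R1). Fix a negative agent at $x$ together with her ranking, and write $\delta=\delta(x)$.

Let $Z$ and $\phi^0$ be the outcome and the multiplier that would result from playing only $F_1\cup F_2$. Here $Z$ is either a destination or a rejection. The actual round agrees with this one unless the agent is diverted, in which case $\phi=1$. By (R2), restoring $F_3$ increases each of $\mathbb E[1/\phi(h)]$, $\mathbb E\langle p,\phi\rangle$ and $\Pr[\text{mistake}]$ by at most $\xi\delta$.

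**Step 1: the conditional law of the sample.** Condition on $F_1$ and on $Z=z$, where $z$ is rare. Write $B=B_x(z)$ and $D=D_x(z)$. Given $F_1$, this event, if it is possible, says exactly that $S(B)=0$ and $S(P(z))\ge1$. So the counts outside $B\cup P(z)$ keep their independent Poisson laws. The counts in $P(z)$ do not enter $\chi_z$.

Use $\mathbb E\,u^{S_h}=e^{\mu(h)(u-1)}$, and $t/(1-t)\le t+2t^2$ for $|t|\le1/2$. With Lemma 7(1), we obtain
$$\mathbb E[1/\chi_z(h)\mid F_1,Z=z]=\exp\big(\eta K_z(h,B)\big),\tag{5}$$
$$\mathbb E[\chi_z(h)\mid F_1,Z=z]\le\exp\big(2\eta^2m\,s_z(h)-\eta K_z(h,B)\big).\tag{6}$$
We also have $|K_z(h,B)|\le\min\{m,Ds_z(h)\}$. If $x$ does not fit $z$, then
$$\Pr[Z=z]\le\mu(P(z)\setminus B)\,e^{-D}\le\tfrac12\pi_x(z)e^{-D/2}.\tag{7}$$

**Step 2: condition (S).** Fix $h\notin A(x)$. Call the outcome *paid* if the agent is rejected, or $Z$ is dominant, or $x\in L(Z)$. By (1), an unpaid outcome requires a non-dominant vertex of $L(x)$ to be positive. By (3), the outcome is therefore paid with probability at least $3/4$.

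First ignore the factor $\chi_Z$. Then $\phi^0(h)\ge1$ always, and $\phi^0(h)\ge1+4\psi_x(h)$ on paid outcomes. For dominant destinations this uses $\psi_x\le m^{-2}$. The expected reciprocal is thus at most $1-\frac32\psi_x(h)$.

By (5) and Lemma 7(2), restoring $\chi_z$ changes nothing in expectation when $x$ fits $z$. Otherwise, convexity gives $e^{\eta Ds_z(h)}-1\le2\eta s_z(h)e^{D/2}$. By (7), the increase due to $z$ is then at most $\eta\pi_x(z)s_z(h)$. These increases and the diversion term $\xi\delta$ sum to $\psi_x(h)$. Hence $\mathbb E[1/\phi(h)]\le1-\psi_x(h)/2\le1$.

**Step 3: condition (P).** We bound the expectation of $\langle p,\phi^0\rangle$ given $F_1$ and $Z$, using Lemma 8.

- After a rejection, it is at most $1-\delta/2+8\rho_x\le1-\delta/4$.
- At a dominant vertex, it is at most $1-1/(4m)\le1-g$.
- At another vertex of $F_1$, it is at most $1-g+4g/m$.

Now let $Z=z$ be rare. The right side of (6) is at most $3$, so the factor $1+4\Psi_z$ adds at most $12g/m$. For $u,v\ge0$ with $u+v\le1$, we have $e^{u-v}\le1+2u-v/2$ and $e^{u+v}\le1+2u+2v$. Apply these to (6), and average over $h\sim p$ using Lemma 7. Since $4\eta^2m^2/\lambda=8g/m$ and $\eta/(2m\lambda)=g$, the conditional expectation is at most
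$$\begin{cases}1+20g/m-g\,\mathbf 1\{D\ge1/8\},&\text{if $x$ fits }z,\\ 1+20g/m+4m^2gD,&\text{otherwise.}\end{cases}$$
By (7), the terms $4m^2gD$ contribute at most $4m^2g\,\Pi_x\le2\rho_x$ in expectation.

Let $q$ be the probability that $F_1\cup F_2$ accepts $x$. Let $q'$ be the probability that $Z$ is a rare destination that $x$ does not fit or that has $D_x(Z)<1/8$. Since $20/m\le1/8$, the preceding bounds and the diversion term give
$$\mathbb E\langle p,\phi\rangle\le1-\tfrac78gq+gq'-(1-q)\delta/4+3\rho_x .\tag{8}$$

The rare vertices with $D_x(z)<1/8$ form an initial segment of the rare vertices in the ranking. So the union of their sets $P(z)$ has $\mu$-measure at most $1/8+m^{-5}$. With (7), this gives
$$q'\le1/8+m^{-5}+\Pi_x\le3/16 .$$
Also $q'\le\Pr[S(A(x))\ge1]\le\lambda\delta$.

If $q\ge1/2$, the first bound shows that (8) is at most $1-gq/4-g/8+3\rho_x$. If $q<1/2$, the second shows that it is at most $1-gq/4-\delta/16+3\rho_x$. In either case,
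$$\mathbb E\langle p,\phi\rangle\le1-\tfrac g4q-\rho_x\le1-\tfrac g4(q+\xi\delta)\le1-\tfrac g4\Pr[\text{mistake}].\qquad∎$$

### A.4 Proof of Theorem 1

We give three repair sets satisfying (R1) and (R2). Below, $C$ is a sufficiently large absolute constant.

**Dependence on $T$.** Take $F_3=\emptyset$ and $\lambda=4+2\ln T$. Then (R2) is trivial, and (4) gives (R1) with $\varepsilon=1/T$.

**Dependence on $\Delta$.** Take $\lambda=C\ln(m\Delta)$. For each heavy $u$ rejected by $F_1\cup F_2$, draw a fresh expert from $p$ conditioned on $A(u)$. Put in $F_3$ one vertex of $N[u]$ that this expert labels positive. Then (R1) holds with $\varepsilon=0$.

A repair for $u$ can divert $x$ only if $u$ is within distance two of $x$ and the fresh expert lies in $A(x)$. By (4), the diversion probability is at most $(\Delta+1)^2e^{-\lambda/2}\cdot2\delta(x)\le\xi\delta(x)$.

**Dependence on $n=|\mathcal E|$.** Take $\lambda=C(\sqrt{n\ln n}+J\ln m)$. Call an expert *large* if $p(h)\ge1/(4n)$. The large experts have total probability at least $3/4$. Let $\mathcal B$ be the event that some $R\subseteq\mathcal E$ has $p(R)\le1/\lambda$ and $S(\mathcal E\setminus R)\le\lambda/4$. Put in $F_3$:

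- every common $z$ with $S(P(z))\ge\lambda/(8J)$;
- if $\mathcal B$ occurs, every vertex labeled positive by a large expert.

Let $x$ be heavy. On $\mathcal B$, it is accepted because $A(x)$ contains a large expert. Off $\mathcal B$, we have $S(A(x))>\lambda/4$. If $F_1\cup F_2$ rejects $x$, all these samples lie in the sets $P(z)$ of at most $2J$ common vertices of $N[x]$. One of those vertices then belongs to $F_3$. So (R1) holds with $\varepsilon=0$.

For (R2), first consider $\mathcal B$. A set $R$ as above contains at most $4n/\lambda$ large experts. For each choice of these, the other large experts have probability at least $1/2$. By the Poisson lower tail bound, they receive at most $\lambda/4$ samples with probability at most $e^{-\lambda/16}$. Hence
$$\Pr[\mathcal B]\le(n+1)^{4n/\lambda}e^{-\lambda/16}\le e^{-\lambda/32}.$$
The second part of $F_3$ can divert $x$ only if $\delta(x)\ge1/(4n)$.

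The first part can divert $x$ only if $\delta(x)\ge2g$. Suppose it diverts her to the $j$-th common vertex $z$ in her ranking. Then $z$ is not dominant, and the coins of her first $j$ common vertices all came up tails. The count $S(P(z))$ is independent of the coins and has mean at most $\lambda/(128J)$. So it reaches $t=\lambda/(8J)$ with probability at most $(e/16)^t\le e^{-t}$. Summing over $j$ gives at most $8\kappa e^{-t}$.

The total diversion probability is therefore at most
$$\Big(4ne^{-\lambda/32}+\frac{4\kappa}g\,e^{-\lambda/(8J)}\Big)\delta(x)\le\xi\delta(x).$$

**Completing the proof.** In each case, Lemma 9 gives a good rule with $1/\gamma=8m^5\lambda$. Lemma 6(a), applied to the best of the three rules, proves part (a). The second rule works for every list of experts, so Lemma 6(b) proves part (b). ∎

## Appendix B. Proofs of Section 3.2

### B.1 Two tools

For distributions $P$ and $Q$, let $H^2(P,Q)=\sum_\omega(\sqrt{P(\omega)}-\sqrt{Q(\omega)})^2$. This is at most twice their total variation distance. The first tool is a change of measure, stopped when the learner has made $r$ mistakes.

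**Lemma 10.** *Let $\nu_0,\dots,\nu_n$ be distributions over agents. Let $O_i^f$ be the law of the feedback to $f$ under $\nu_i$, and let $\ell(f)$ be the mistake probability of $f$ under $\nu_0$. Suppose that, for an integer $r\ge1$ and every $f$,*
$$\ell(f)\ge\frac{2r}T\qquad\text{and}\qquad\frac1n\sum_{i=1}^nH^2(O_0^f,O_i^f)\le\frac{\ell(f)}{16r}.$$
*Then for every learner there is $i\ge1$ such that i.i.d. agents from $\nu_i$ give $\mathbb EM(T)\ge r/16$.*

**Proof.** Run the learner against $\nu_0$. Let $\tau$ be the time of its $r$-th mistake, or $T$ if there is none. Then
$$\mathbb E_0\sum_{t\le\tau}\ell(f_t)=\mathbb E_0M(\tau)\le r .$$
So $\mathbb E_0\tau\le T/2$, and hence $\Pr_0[M(\tau)=r]\ge1/2$.

Fix $i$. Let $X_t$ be the square root of the likelihood ratio $O_i^{f_t}/O_0^{f_t}$ at the observed feedback, and let $\Lambda_t=X_1\cdots X_t$. Write $H_t^2=H^2(O_0^{f_t},O_i^{f_t})$. Given the past and $f_t$, we have $\mathbb E_0X_t=1-H_t^2/2$ and $\mathbb E_0X_t^2\le1$. It follows that, for every $a\ge0$,
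$$\mathbb E_0(1-aX_t)_+^2\le(1-a)_+^2+H_t^2 .$$
To see this, expand the square when $a\le1$, and compare with $a=1$ otherwise. Summing up to time $\tau$ and applying Markov's inequality gives
$$\Pr_0[\Lambda_\tau\le1/2]\le4\,\mathbb E_0\sum_{t\le\tau}H_t^2 .$$

The average of the right side over $i$ is at most $1/4$. So for some $i$, the event $\{M(\tau)=r,\ \Lambda_\tau>1/2\}$ has probability at least $1/4$ under $\nu_0$. The likelihood ratio on this event exceeds $1/4$, so it has probability at least $1/16$ under $\nu_i$. ∎

**Lemma 11.** *Fix $n$, a finite set $\Theta$, and $\epsilon>0$. Every graph of sufficiently large degeneracy contains disjoint nonempty vertex sets $U,V_0,\dots,V_n$ with the following properties, where $V=\bigcup_jV_j$.*

1. *Each $u\in U$ has a neighbor $v_j(u)\in V_j$ for every $j$.*
2. *For any family of at most $4^{|V|}$ subsets of $U$, there is a partition of $U$ into equal parts $(U_\theta)_{\theta\in\Theta}$ such that the density of each subset in each part is within $\epsilon$ of its density in $U$.*

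**Proof.** Fix a large number $\Gamma$, and put $\alpha=1/(4\Gamma(n+1))$. Take a subgraph of minimum degree at least $k_0$, with $n'$ vertices. Assign its vertices independently, placing a vertex in $V_j$ with probability $\alpha$ for each $j$. Let $U$ consist of the unassigned vertices that have a neighbor in every $V_j$. For large $k_0$,
$$\mathbb E|U|\ge n'\big(1-1/(4\Gamma)-(n+1)e^{-\alpha k_0}\big)\ge n'/2,$$
while $\Gamma\,\mathbb E|V|=n'/4$. So some outcome has $|U|>\Gamma|V|$, and then all the sets are nonempty.

Discard fewer than $|\Theta|$ vertices so that $|\Theta|$ divides $|U|$, and take a uniformly random partition into equal parts. By Hoeffding's inequality for sampling without replacement, it fails with probability at most
$$2|\Theta|\,4^{|V|}\exp(-2\epsilon^2|U|/|\Theta|).$$
This is less than $1$ when $\Gamma$ is large in terms of $\epsilon$ and $|\Theta|$. ∎

### B.2 Proof of Theorem 2

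**The instance.** Let $n=s^2$, let $\Theta$ be the family of $s$-element subsets of $[n]$, and let $\epsilon=1/(4|\Theta|)$. Apply Lemma 11 to the graph whose 1-subdivision lies in $G$. For $Y\subseteq V$, put $I_Y(u)=\{j\in[n]:v_j(u)\in Y\}$. Choose the partition $(U_R)_{R\in\Theta}$ for the family of sets
$$\{u:I_Y(u)\subseteq R\},\qquad Y\subseteq V,\ R\in\Theta .$$
There are at most $2^{|V|}2^n\le4^{|V|}$ such sets.

Keep the vertices of $U\cup V$. For $u\in U_R$ and $j\in[n]\setminus R$, keep the subdivided edge from $u$ to $v_j(u)$, and call its *middle vertex* $z_j(u)$. Delete everything else. Then add:

- a leaf $u'$ at each $u\in U$;
- a new neighbor $w_z$ of each middle vertex $z$, carrying two leaves $w_z^+$ and $w_z^-$;
- an isolated vertex $o$, obtained by attaching a leaf and deleting its edge.

This graph is 2-degenerate. After their own position, agents rank middle vertices first. Hypothesis $h_i$ is positive exactly on the vertices $z_i(u)$ and on all the vertices $w_z^+$.

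**The agents.** Put
$$\rho_2=n^{-2s-1}/144,\qquad \ell_0=\rho_2n^{-2s}/4,\qquad \rho_1=2s\ell_0\le\rho_2 .$$
With $u\in U$, $j\in[n]$ and the middle vertex $z$ uniform, define $\nu_0$ as follows.

| Agent | Probability |
|---|---|
| $(v_j(u),-1)$ | $\rho_1$ |
| $(u,+1)$ | $\rho_2$ |
| $(w_z,+1)$, $(w_z^-,-1)$, $(u',-1)$ | $1/4$ each |
| $(o,-1)$ | the remainder, which is at least $1/8$ |

To obtain $\nu_i$, substitute $(o,-1)$ for the first agent when $j=i$, and for the second when $u\in U_R$ with $i\in R$. Then $h_i$ is correct on the support of $\nu_i$. Fix a classifier $f$, and write $\ell=\ell(f)$.

**Step 1: $\ell\ge\ell_0$.** Let $Y$ be the set of vertices of $V$ that $f$ accepts. If $|I_Y(u)|>s$ for at least half of $U$, the first kind of agent gives $\ell\ge\rho_1s/(2n)=\ell_0$.

Otherwise some $R\in\Theta$ contains $I_Y(u)$ for at least a $1/(2|\Theta|)$ fraction of $U$. By the choice of partition, this also holds for at least a $1/(4|\Theta|)$ fraction of $U_R$. Such a $u\in U_R$ has no positive middle neighbor, since a positive $z_j(u)$ would put $j$ in $I_Y(u)\setminus R$. So $f$ errs on $(u,+1)$ or on $(u',-1)$. Hence $\ell\ge\rho_2/(4|\Theta|^2)\ge\ell_0$.

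**Step 2: the average of $H^2(O_0^f,O_i^f)$.** In passing from $\nu_0$ to $\nu_i$, each feedback $\omega\ne(o,-1)$ loses some mass $b\ge0$. It contributes at most $b^2/O_0^f(\omega)\le b$. In particular, negative feedback other than $(o,-1)$ contributes at most $\rho_1/n=2\ell_0/s$.

The agents $(u,+1)$ produce distinct feedbacks, because the sets $N[u]$ are disjoint. Each loses mass $\rho_2/|U|$, for a $1/s$ fraction of the indices $i$. Call $u$ *hidden* if it moves to a middle vertex $z$ with $f(w_z)=-1$. In that case $(w_z,+1)$ produces the same feedback, which therefore has probability at least $1/(4n|U|)$. On average over $i$, the hidden vertices contribute at most $4n\rho_2^2/s=4s\rho_2^2$.

If $u$ is not hidden, then $u$ is rejected, or $u'$ is accepted, or $w_z^-$ is accepted for some middle neighbor $z$ of $u$. These cases cover fractions of $U$ at most $\ell/\rho_2$, $4\ell$ and $4n\ell$, respectively. On average they contribute at most $(1+8n\rho_2)\ell/s\le2\ell/s$.

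Finally, $(o,-1)$ gains mass at most $2\rho_2$, and so contributes at most $32\rho_2^2$. Since $36s\rho_2^2=\ell_0/s$, the total is at most $5\ell/s$.

Lemma 10 now applies with $r=\lfloor s/80\rfloor$, because $2r/\ell_0\le15s^{8s+3}\le s^{9s}\le T$. ∎

### B.3 Proof of Theorem 3

**The instance.** Apply Lemma 11 with $\Theta=\{0,\dots,n\}$ and $\epsilon=1/(2n)$. For a labeling $f$ of $V$, let $t_f(u)$ be the positive vertex $v_j(u)$ with the least $j$, or $\bot$ if there is none. Choose the partition $U_0,\dots,U_n$ for the sets $\{u:t_f(u)\in Y\}$, over all such $f$ and all $Y\subseteq V$. Then, for every $f$, the laws of $t_f(u)$ on any two parts are within total variation distance $1/n$.

Keep exactly the edges $uv_j(u)$, omitting $uv_i(u)$ when $u\in U_i$ and $i\ge1$. Agents in $U$ break ties toward the least $j$. For $i\in[n]$, hypothesis $h_i$ is positive exactly on $V_i$.

Let $r=\lfloor\min\{n,\sqrt T\}/128\rfloor$. If $r=0$, one agent in $U_1$ with a uniformly random label proves the claim. So assume $r\ge1$, and put $\rho=2r/T\le1/4$.

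**The agents.** For $0\le i\le n$, the distribution $\nu_i$ draws with probability $\rho$ a *probe* $(u,-1)$, with $u$ uniform in $U_i$. Otherwise it draws one of the following with equal probability:

- $(u,+1)$, with $u$ uniform in $U_0$;
- $(v_0(u),-1)$, with $u$ uniform in $U_0$;
- $(v_0(u),-1)$, with $u$ uniform in $U\setminus U_0$.

For $i\ge1$, the hypothesis $h_i$ is correct on the support of $\nu_i$.

**The estimates.** Fix $f$. Let $\alpha$ be the fraction of $U_0$ that it rejects. Let $\beta_i$ be the fraction of $U_i$ that it labels positive, and let $\bar\beta$ be the mean of $\beta_1,\dots,\beta_n$. Then
$$\ell(f)\ge\rho(1-\alpha)+(\alpha+\beta_0+\bar\beta)/4\ge\rho .$$

Couple uniform vertices $u\in U_0$ and $\tilde u\in U_i$ so that $t_f(u)=t_f(\tilde u)$ except with probability at most $1/n$. The two probes then give the same feedback, unless one of $u,\tilde u$ is labeled positive, or $u$ is rejected, or $t_f(u)\in V_i$. The last event has probability at most $1/n$ on average over $i$. Only the probes differ between $\nu_0$ and $\nu_i$, so
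$$\frac1n\sum_{i=1}^nH^2(O_0^f,O_i^f)\le2\rho\Big(\frac2n+\alpha+\beta_0+\bar\beta\Big)\le\Big(\frac4n+\frac{16r}T\Big)\ell(f)\le\frac{\ell(f)}{16r}.$$
Lemma 10 completes the proof. ∎

## Appendix C. Proofs of Section 3.3

### C.1 Proof of Proposition 4

Fix an order $\prec$ with $|\mathrm{WR}(x)|\le c$ for all $x$. Its lists satisfy (1) and $|L(z)|\le c$. We construct a good rule in the notation of Section A.1.

**Claim.** There is $\tau=\tau(c)\in(0,1]$ with the following property. For every $u$ with $\delta(u)\ge1/2$, there are a set $Q_u$ of experts with $p(Q_u)\ge\tau$ and a map $\sigma_u:Q_u\to N[u]$ with $h(\sigma_u(h))=+1$ such that, writing $\theta_u(x)=\Pr_{h\sim p}[\sigma_u(h)\in N[x]\mid h\in Q_u]$,
$$0<\theta_u(x)<1\quad\Longrightarrow\quad u\in\mathrm{WR}(x)\ \text{ and }\ \theta_u(x)\le p(Q_u)/(32c).\tag{9}$$

*Proof of the claim.* Choose a positive vertex $\sigma_u(h)\in N[u]$ for each $h\in A(u)$. Group the experts with $\sigma_u(h)\preceq u$ by the value of $\sigma_u(h)$. Group the others by the set $N[\sigma_u(h)]\cap\mathrm{WR}(u)$. There are at most $c+2^c$ groups. Let $Q$ be the most probable one, and compute $\theta_u$ with respect to $Q$. Whenever $\sigma_u$ is constant on $Q$, condition (9) is vacuous and we stop.

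Otherwise $\sigma_u\succ u$ on $Q$. Let $\theta_u(x)>0$. If $x\preceq u$, then $x\in\mathrm{WR}(u)$, and the grouping gives $\theta_u(x)=1$. If $x\succ u$, then $u\in\mathrm{WR}(x)$. So the first conclusion of (9) holds for $Q$ and for all its nonempty subsets.

Suppose some $x$ has $p(Q)/(32c)<\theta_u(x)<1$. By (1), the experts of $Q$ with $\sigma_u(h)\in N[x]$ are covered by the sets $\{h\in Q:\sigma_u(h)=z\}$, for $z\in L(x)$, together with $\{h\in Q:x\in L(\sigma_u(h))\}$. Replace $Q$ by the most probable of these sets, which has probability at least $p(Q)^2/(32c(c+1))$. Either $\sigma_u$ becomes constant, or the lists $L(\sigma_u(h))$ acquire a new common element $x$. The latter happens at most $c$ times, which proves the claim.

**The rule.** For each $u$ with $\delta(u)\ge1/2$, draw $h_u$ from $p$ conditioned on $Q_u$. Label exactly the vertices $\sigma_u(h_u)$ positive. Put $\beta=\tau^2/(32c)$. After a false positive at $z$, choose a $u$ with $\sigma_u(h_u)=z$ and use
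$$\phi=(1+\beta/2)\big(1-\beta\,\mathbf 1_{Q_u}/p(Q_u)\big).$$
After rejecting a negative agent at $x$, use $1+\delta(x)/4$ off $A(x)$.

We have $\langle p,\phi\rangle\le1-\beta/2$ in the first case and $\langle p,\phi\rangle\le1$ in the second. Every $x$ with $\delta(x)\ge1/2$ is accepted. With (2), this proves (P) for $\gamma=\beta/2$ and $\varepsilon=0$.

For (S), fix a negative agent at $x$, accepted with probability $q$, and an expert $h\notin A(x)$. If $\theta_u(x)=1$, then $Q_u\subseteq A(x)$, so $h\notin Q_u$. Therefore
$$\mathbb E[1/\phi(h)]\le1-\frac{q\beta}3-\frac{(1-q)\delta(x)}5+\sum_{u:\,0<\theta_u(x)<1}\frac{2\beta\,\theta_u(x)}{p(Q_u)} .$$
By (9), the sum has at most $c$ terms and is at most $\beta/16$. Since $\theta_u(x)\le\delta(x)/\tau$, it is also at most $\delta(x)/16$. One of $q$ and $1-q$ is at least $1/2$, so (S) holds. Lemma 6(a) completes the proof. ∎

### C.2 Proof of Corollary 5

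**Lemma 12.** *Let $k,k'\ge1$. If $G$ is $k$-degenerate and contains no 1-subdivision of a graph of degeneracy greater than $k'$, then $\mathrm{wcol}_2(G)\le1+4k+16k^2+32k^2k'$.*

**Proof.** Build the order from last to first, maintaining that each placed vertex has at most $4k$ neighbors in the set $U$ of unplaced vertices. Let $G'$ join two vertices of $U$ when they have a common placed neighbor.

Let each placed vertex with at least two neighbors in $U$ select a uniformly random pair of them. The selected pairs form a graph whose 1-subdivision lies in $G$, so they number at most $k'|U|$. Each edge of $G'$ is selected with probability at least $1/(8k^2)$. Thus $G'$ has at most $8k^2k'|U|$ edges.

Fewer than half of the vertices of $U$ have degree above $32k^2k'$ in $G'$, and fewer than half have degree above $4k$ in $G[U]$. Place next a vertex $x$ with neither property. The set $\mathrm{WR}(x)$ consists of $x$, its earlier neighbors, their earlier neighbors, and its neighbors in $G'$. ∎

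Every class in the corollary contains all edgeless graphs. On these, random labels on a shattered set force $\min\{T,\lfloor\log_2n\rfloor\}/2$ expected mistakes. With Proposition 4, this gives the first row of the table.

In the second row, the upper bound is Theorem 1. By Lemma 12, the class contains 1-subdivisions of graphs of arbitrarily large degeneracy. Apply Theorem 2 with
$$s=\big\lfloor\min\{\sqrt n,\ \ln T/(5\ln n)\}\big\rfloor .$$
If $s<80$, the edgeless bound already suffices.

In the third row, the lower bound is Theorem 3. The upper bound is the $O(\min\{\sqrt{T\log n},n\})$ guarantee of Hutton et al. (2026), which holds for every graph and does not use the tie-breaking rule. ∎
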